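# Loss of Power from a Gain in Efficiency Under Convex Cone Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding basis matrices to a quadratic inference function never decreases its information matrix. Under a convex cone alternative it can nevertheless lower the local power of the generalized quasi-score test, and this article determines by how much. Fix a level $\alpha<1/2$ and a target power $\beta\in(\alpha,1)$. Let $\Lambda$ be the largest factor by which the Pitman sample size can *increase* when an information matrix $J_1$ is replaced by $J_2$ with $J_1\preceq J_2\preceq(1+\varepsilon)J_1$. The supremum is over such pairs, closed convex cones in $\mathbb R^d$ and alternatives in the cone. It is shown that (1) $\Lambda$ has exact order $1+\varepsilon^{3/2}\sqrt d$ for $\varepsilon\le1$; (2) as $\varepsilon\to0$, $\Lambda\to1$ if and only if $\varepsilon^3d\to0$, while
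$$\Lambda\sim\frac{(\varepsilon^3d/54)^{1/2}}{\Phi^{-1}(1-\alpha)+\Phi^{-1}(\beta)}\qquad\text{if }\varepsilon^3d\to\infty;$$
and (3) for a simplicial cone, such as that of the simple order, the exact order for $\varepsilon\le 1$ is $1+\varepsilon^2\sqrt d$. The worst case is approached in Gaussian linear models with two measurements per subject and correlation $\rho$, where $\varepsilon=\rho^2/(1-\rho^2)$. In these models the losing test uses fully efficient scores and the winning test assumes independence.

*AMS subject classifications.* Primary 62F30; secondary 62F05.

*Key words and phrases.* Chi-bar-squared test; Local alternatives; Order restricted hypothesis; Pitman efficiency; Quadratic inference function; Statistical dimension.

## 1. Introduction

The quadratic inference function (QIF) of Qu, Lindsay and Li (2000) exploits within-subject correlation through a list of basis matrices. A longer list gives an estimator that is asymptotically at least as efficient. Pilla (2005) built from the QIF a generalized quasi-score (GQS) test against convex cone alternatives; order restrictions are treated by Pilla, Qu and Loader (2006). The method thus has two sources of power, the cone and the correlation.

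The first source is known to help. Pilla (2005, Theorem 9) gave a lower bound on the local power, and Præstgaard (2012) proved that, at a fixed information matrix, the restricted test dominates the unrestricted one on the cone. This article asks whether a similar guarantee holds for the second source. It does not, and we find the size of the failure.

### 1.1. Formulation of the efficiency problem

Suppose the null hypothesis imposes $d$ linear constraints, and let $J$ be the $d\times d$ information matrix for the constrained coordinates. Under local alternatives the GQS statistic converges in law to
$$S_J=X^TJX-\min_{v\in\mathfrak C}(X-v)^TJ(X-v),\qquad X\sim N_d(\theta,J^{-1}),\tag{1}$$
where $\mathfrak C\subset\mathbb R^d$ is a closed convex cone with nonempty interior (Pilla, 2005, Theorem 4 and Section 5). We work in this limit, so the number of subjects tends to infinity before $d$ or any other quantity varies.

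Fix $\alpha\in(0,1/2)$ and $\beta\in(\alpha,1)$, and put
$$z_\alpha=\Phi^{-1}(1-\alpha),\qquad z=z_\alpha+\Phi^{-1}(\beta)>0.$$
Let $b_J$ be the level $\alpha$ critical value of $S_J$ at $\theta=0$. For $\theta\in\mathfrak C\setminus\{0\}$, the Pitman sample size is
$$n(J)=\inf\{n>0:\ \mathbb P_{\sqrt n\,\theta}(S_J>b_J)\ge\beta\}.$$
For positive definite matrices, with $\preceq$ the Loewner order, define
$$\Lambda(\mathfrak C,\varepsilon)=\sup\Big\{\frac{n(J_2)}{n(J_1)}:\ \theta\in\mathfrak C\setminus\{0\},\ J_1\preceq J_2\preceq(1+\varepsilon)J_1\Big\},\qquad
\Lambda(d,\varepsilon)=\sup_{\mathfrak C\subset\mathbb R^d}\Lambda(\mathfrak C,\varepsilon).$$
Both are at least one. For the unrestricted test, $\Lambda(\mathbb R^d,\varepsilon)=1$.

**Example 1** (Three treatment groups). Test equality against $\mu_1\ge\mu_2\ge\mu_3$ from independent group means with precisions $(1,w,1)$, at an alternative proportional to $(1,0,-1)$. The noncentrality does not depend on $w$, and the standardized cone is a wedge of angle $\arccos\{1/(1+w)\}$. As $w\to0$ the power tends to the Neyman–Pearson bound. At $w=1$ it is strictly below that bound. Hence observing the middle group more precisely can lower the power.

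The closest earlier results concern a single cone and a single covariance. Wei, Wainwright and Guntuboyina (2019) expressed the testing radius of (1), up to constants, through the mean Gaussian projection onto the cone. Han, Sen and Shen (2022) gave a normal approximation to the power at each alternative. These results imply $\Lambda=O(\sqrt d)$, with no dependence on $\varepsilon$. Amelunxen, Lotz and Walvin (2020) bounded the change in statistical dimension under a linear map. Kabluchko (2026) studied the chaos expansion for cones, including infinitesimal covariance perturbations. We know of no earlier bound on the loss in terms of the efficiency gain.

### 1.2. Main results and organization of the article

1. Section 2 puts the problem in canonical form and reduces the power to the mean projection.
2. Section 3 bounds the movement of the mean projection when the information changes (Lemma 4). This inequality is the main new tool.
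3. Section 4 finds the order of $\Lambda(d,\varepsilon)$, the threshold $\varepsilon\asymp d^{-1/3}$, and the exact constant when $\varepsilon\to0$ and $\varepsilon^3d\to\infty$ (Theorem 1).
4. Section 5 shows that the threshold for simplicial cones is $\varepsilon\asymp d^{-1/4}$ (Theorem 2).
5. Section 6 shows that $\Lambda$ is exactly the worst-case cost of enlarging a QIF basis, in correctly specified models whose correlation matrices have eigenvalues in $[1-\rho,1+\rho]$ (Theorem 3).

Section 7 lists what remains open.

## 2. Local Power in Canonical Form

In this section we fix notation and collect known facts. The letter $C$ denotes a constant depending at most on $\alpha$ and $\beta$. We write $Z\sim N_d(0,I)$ and $\|f\|_2=(\mathbb E|f|^2)^{1/2}$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the trace norm. We use freely Gaussian integration by parts, the Gaussian Poincaré and concentration inequalities, and the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013).

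### 2.1. Standardization

Let $\Pi=\Pi_K$ be the projection onto a closed convex cone $K\ne\{0\}$, let $T(y)=|\Pi y|^2$, and let $u\in K$ be a unit vector. Then
$$T(y)=\langle\Pi y,y\rangle,\quad \nabla T=2\Pi,\quad \langle u,\Pi y\rangle\ge\langle u,y\rangle,\quad |\Pi y-\Pi y'|^2\le\langle\Pi y-\Pi y',y-y'\rangle.\tag{2}$$
Almost everywhere, $\nabla\Pi$ is symmetric with $0\preceq\nabla\Pi\preceq I$. The law of $T(Z)$ is a mixture of chi-squared laws. Its mean $\delta\in[1/2,d]$ is the *statistical dimension* of $K$, and its variance is denoted by $\sigma^2$. Goldstein, Nourdin and Peccati (2017, Theorem 1.1) prove that
$$2\delta\le\sigma^2\le4\delta,\qquad\text{and}\qquad \{T(Z)-\delta\}/\sigma\rightsquigarrow N(0,1)\ \text{ whenever }\delta\to\infty.\tag{3}$$

Let $b$ be the upper $\alpha$ quantile of $T(Z)$, and put
$$\pi(t)=\mathbb P\{T(tu+Z)>b\},\qquad t(K,u)=\inf\{t\ge0:\pi(t)\ge\beta\}.$$
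With $K=J^{1/2}\mathfrak C$ and $u=J^{1/2}\theta/|J^{1/2}\theta|$, we have $n(J)=t(K,u)^2/\theta^TJ\theta$.

Suppose $J_1\preceq J_2\preceq(1+\varepsilon)J_1$. The symmetric matrix
$$L=\frac{2}{1+\sqrt{1+\varepsilon}}\,\big(J_1^{-1/2}J_2J_1^{-1/2}\big)^{1/2}\qquad\text{satisfies}\qquad\|L-I\|\le\varepsilon/4.\tag{4}$$
Up to a rotation, the two standardized problems are related by
$$K_2=LK_1,\qquad u_2=Lu_1/|Lu_1|.\tag{5}$$
Subscripts 1 and 2 will always refer to two problems related in this way. With $t_j=t(K_j,u_j)$,
$$(1+\varepsilon)^{-1}(t_2/t_1)^2\le n(J_2)/n(J_1)\le(t_2/t_1)^2.\tag{6}$$

### 2.2. Power and the mean projection

Define
$$g(t)=\langle u,\mathbb E\,\Pi(tu+Z)\rangle,\qquad \Gamma(t)=\mathbb E\,T(tu+Z)-\delta=2\int_0^tg(s)\,ds.$$
By (2), $g$ is nondecreasing and
$$\max\{t,g(0)\}\le g(t)\le t+g(0),\qquad t\ge0.\tag{7}$$
Thus $\Gamma$ is convex, $\Gamma(0)=0$ and $\Gamma(t)\ge t^2$. Let $\tau\le\sqrt{z\sigma}$ be the positive solution of $\Gamma(\tau)=z\sigma$. The Poincaré inequality gives
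$$\operatorname{var}\{T(tu+Z)-T(Z)\}\le4t^2.\tag{8}$$

**Lemma 1.** *We have $z\le t(K,u)\le C\delta^{1/4}$. Hence $\Lambda(d,\varepsilon)\le C\sqrt d$ for every $\varepsilon$.*

PROOF. The lower bound is the Neyman–Pearson lemma. Chebyshev's inequality gives $b\le\delta+\sigma/\sqrt\alpha$. The variable $T(tu+Z)$ has mean at least $\delta+t^2$ and standard deviation at most $\sigma+2t$. So $\pi(t)\ge\beta$ once $t^2\ge\sigma/\sqrt\alpha+(\sigma+2t)/\sqrt{1-\beta}$, which holds at $t=C\delta^{1/4}$. ∎

The next lemma is a form of the power approximation of Han, Sen and Shen (2022).

**Lemma 2.** *Let $\delta\to\infty$. For each fixed $M$, uniformly in $0\le t\le M\delta^{1/4}$,*
$$\pi(t)=\Phi\{\Gamma(t)/\sigma-z_\alpha\}+o(1).$$
*Consequently $t(K,u)/\tau\to1$.*

PROOF. The approximation follows from (3) and (8), since $t=o(\sigma)$. By convexity, $\Gamma(\lambda\tau)\ge\lambda z\sigma$ for $\lambda>1$, and $\Gamma(t)\le\lambda z\sigma$ for $t\le\lambda\tau$ when $\lambda<1$. This gives the second claim. ∎

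## 3. Projections Under a Change of Information

In this section we compare the problems $(K_1,u_1)=(K,u)$ and $(K_2,u_2)$ of (5), where $L$ is symmetric and $\|L-I\|\le h\le1/10$. The symbols $\Pi,\delta,\sigma$ refer to $K$.

### 3.1. Movement of the mean projection

For $t\ge0$ put
$$p=\Pi(tu+Z),\qquad q=\Pi(tu+LZ),\qquad \tilde p=\Pi_{K_2}(tu_2+Z),$$
$$P=\mathbb E\,\nabla\Pi(tu+Z),\qquad Q=\mathbb E\,\nabla\Pi(tu+LZ),\qquad x=\|QL-P\|_1.$$

**Lemma 3.** *The following hold.*

(a) $\operatorname{tr}P\le\mathbb E|p|^2$ *and* $\operatorname{tr}Q\le(1-h)^{-2}\,\mathbb E|q|^2$.

(b) $|\mathbb E(q-p)|^2+x^2/d\le\mathbb E|q-p|^2\le hx$.

(c) $\|q-p\|_2\le3\sqrt h\,(\sqrt\delta+t)$ *and* $\|\tilde p-q\|_2\le Ch(\sqrt\delta+t)$.

*In particular, $\delta_2/\delta_1\to1$ and $\sigma_2/\sigma_1\to1$ as $h\to0$, uniformly in $K$ and $d$.*

PROOF. Integration by parts gives $\mathbb E\,pZ^T=P$ and $\mathbb E\,qZ^T=QL$. By (2), $\langle u,\mathbb Eq\rangle\ge t$, so
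$$\operatorname{tr}(LQL)=\mathbb E\langle q,LZ\rangle=\mathbb E|q|^2-t\langle u,\mathbb Eq\rangle\le\mathbb E|q|^2.$$
This proves (a), the case of $P$ being $L=I$.

Let $H=\mathbb E(q-p)Z^T=QL-P$. Bessel's inequality for the orthonormal system formed by $1$ and the coordinates of $Z$ gives
$$\mathbb E|q-p|^2\ge|\mathbb E(q-p)|^2+\|H\|_{HS}^2,$$
and $\|H\|_{HS}^2\ge x^2/d$. The last inequality in (2) gives
$$\mathbb E|q-p|^2\le\mathbb E\langle q-p,(L-I)Z\rangle=\operatorname{tr}\{(L-I)H^T\}\le hx.$$
This proves (b).

By (a),
$$x\le(1+h)\operatorname{tr}Q+\operatorname{tr}P\le2\|q\|_2^2+\|p\|_2^2\le4\|q-p\|_2^2+5\|p\|_2^2.$$
With (b) this yields $\|q-p\|_2^2\le9h\|p\|_2^2$. Since $\|p\|_2\le\sqrt\delta+t$, the first part of (c) follows.

For the second part, write $\Pi_{LK}(tLu+Z)=Lv$ with $v\in K$. The variational inequality for this projection says that $\langle tL^2u+LZ-L^2v,\,v'-v\rangle\le0$ for all $v'\in K$. Equivalently,
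$$v=\Pi\{tu+LZ+(I-L^2)(v-tu)\}.$$
Hence $|v-q|\le3h(|v-q|+|q|+t)$, and so $|v-q|\le Ch(|q|+t)$. Also $|Lv-v|\le h|v|$ and $|\tilde p-Lv|\le t|u_2-Lu|\le th$. This completes (c).

At $t=0$, (c) gives $\|\tilde p-p\|_2\le C\sqrt{h\delta}$, which proves the claim about $\delta_2$. By the Poincaré inequality, the standard deviation of $|\tilde p|^2-|p|^2$ is at most $2\|\tilde p-p\|_2\le C\sqrt h\,\sigma$. This proves the claim about $\sigma_2$. ∎

By part (b), the mean can move far only if $x$ is large. We now show that a large $x$ forces a large null variance.

**Lemma 4.** *Let $h\to0$ and $\delta\to\infty$, and fix $M$. Uniformly in $0\le t\le M\delta^{1/4}$,*
$$|\mathbb E(q-p)|^2\le\{1+o(1)\}\,\sigma\,(2h^3d/27)^{1/2}.$$

PROOF. By Lemma 3, $\|q-p\|_2^2=o(\delta)$ and $\mathbb E|p|^2=\delta+o(\delta)$. Both $\operatorname{tr}P$ and $\operatorname{tr}Q$ are at most $\delta+o(\delta)$. Hence $\|P-Q\|_1=x+o(\delta)$.

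Let $F$ be the orthogonal projection onto the span of the eigenvectors of $P-Q$ with positive eigenvalues. Then
$$\operatorname{tr}\{(I-F)P\}+\operatorname{tr}(FQ)=\tfrac12\big(\operatorname{tr}P+\operatorname{tr}Q-\|P-Q\|_1\big)\le\delta-x/2+o(\delta).\tag{9}$$
For a vector-valued function $f$ of $Z$, put $V_F(f)=\mathbb E\,|f-\mathbb E\{f\mid(I-F)Z\}|^2$. Since $FZ$ and $(I-F)Z$ are independent, the Efron–Stein inequality gives
$$\mathbb E|p|^2-|\mathbb Ep|^2\le V_{I-F}(p)+V_F(p).$$
The conditional Poincaré inequality and $(\nabla\Pi)^2\preceq\nabla\Pi$ give
$$V_{I-F}(p)\le\operatorname{tr}\{(I-F)P\},\qquad V_F(q)\le\operatorname{tr}(FLQL)=\operatorname{tr}(FQ)+o(\delta).$$
Moreover $V_F^{1/2}$ is a seminorm bounded by $\|\cdot\|_2$, so $V_F(p)=V_F(q)+o(\delta)$. Combining these with (9),
$$|\mathbb Ep|^2\ge x/2-o(\delta).$$

Now $|\mathbb Ep-\mathbb E\,\Pi Z|\le t=o(\sqrt\delta)$. Bessel's inequality and integration by parts give
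$$\sigma^2\ge|\mathbb E\,T(Z)Z|^2=4|\mathbb E\,\Pi Z|^2\ge2x-o(\delta).$$
As $\delta\le\sigma^2/2$, we obtain $\sqrt{2x}\le\{1+o(1)\}\sigma$. If $x=0$, the lemma is immediate from Lemma 3(b). Otherwise that lemma gives
$$\frac{|\mathbb E(q-p)|^2}{\sigma}\le\{1+o(1)\}\,\frac{hx-x^2/d}{\sqrt{2x}}.$$
The last fraction is largest at $x=hd/3$, where it equals $(2h^3d/27)^{1/2}$. ∎

### 3.2. From projections to sample sizes

**Lemma 5.** *If $h\to0$ and $\delta$ stays bounded, then $t_2/t_1\to1$.*

PROOF. Let $Y_j=|\Pi_{K_j}Z|$ and $A_j=\{Y_j>\sqrt{b_j}\}$. By Lemma 3, $\|Y_1-Y_2\|_2\to0$. On $(0,\infty)$ each $Y_j$ has a density bounded by an absolute constant, because the chi densities do. Suppose $b_1\ge b_2$; the other case is symmetric. For every $\eta>0$,
$$A_1\setminus A_2\subset\{\sqrt{b_1}<Y_1\le\sqrt{b_1}+\eta\}\cup\{Y_1-Y_2>\eta\}.$$
Since $\mathbb P(A_1)=\mathbb P(A_2)$, it follows that $\mathbb P(A_1\triangle A_2)\to0$. By Lemma 1, $t_1$ is bounded. The Cauchy–Schwarz inequality for the likelihood ratio gives
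$$|\pi_2(t_1)-\pi_1(t_1)|\le e^{t_1^2/2}\,\mathbb P(A_1\triangle A_2)^{1/2}+t_1|u_1-u_2|\to0.$$
Thus $\pi_2(t_1)\to\beta$.

The acceptance region is convex, so $\log\{1-\pi_2(t)\}$ is concave in $t$ (Prékopa, 1973). Its value at $0$ is $\log(1-\alpha)>\log(1-\beta)$. Hence, for each fixed $\lambda>1$, eventually $\pi_2(\lambda t_1)>\beta$. This gives $\limsup t_2/t_1\le1$. The same argument applies with the two problems interchanged. ∎

**Lemma 6.** *Let $h\to0$ and $\delta\to\infty$.*

(a) *With $\Delta=\sup_{0\le t\le\tau_1}|\mathbb E(q-p)|$,*
$$t_2/t_1\le\{1+o(1)\}\Big(1+\frac{2\Delta}{\sqrt{z\sigma}}+Chd^{1/4}\Big).$$

(b) *If $g_2(0)=O(1)$ and $\zeta^2=4g_1(0)^2/(z\sigma)$, then*
$$(t_2/t_1)^2\ge\{1-o(1)\}\max\{\zeta^2,\ 1+\zeta^2/4\}.$$

PROOF. By Lemmas 2 and 3 we may replace $t_j$ by $\tau_j$, and $\sigma_2\sim\sigma$.

(a) We may assume $\tau_1<\tau_2$. Lemma 3(c) and $|u_1-u_2|\le2h$ show that $g_1-g_2\le\Delta':=\Delta+Ch\sqrt\delta$ on $[0,\tau_1]$. By convexity of $\Gamma_2$,
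$$z\sigma=\Gamma_1(\tau_1)\le\Gamma_2(\tau_1)+2\Delta'\tau_1\le(\tau_1/\tau_2)\,z\sigma_2+2\Delta'\tau_1.$$
Therefore $\tau_2/\tau_1\le\sigma_2/\sigma+2\Delta'\tau_2/(z\sigma)$. Now use $\tau_2\le\sqrt{z\sigma_2}$ and $\sqrt{\delta/\sigma}\le d^{1/4}$.

(b) By (7), $\Gamma_2(t)=t^2+O(t)$, so $\tau_2^2\sim z\sigma$. Write $g_0=g_1(0)$. The bound $\Gamma_1(t)\ge2g_0t$ gives $z\sigma/\tau_1^2\ge\zeta^2$, which suffices if $\zeta^2\ge2$.

If $\zeta^2<2$, then $t_*=(z\sigma-g_0^2)^{1/2}\ge g_0$, and (7) gives $\Gamma_1(t_*)\ge g_0^2+t_*^2=z\sigma$. Hence $z\sigma/\tau_1^2\ge(1-\zeta^2/4)^{-1}\ge1+\zeta^2/4$. ∎

## 4. The Worst-Case Loss Under Convex Cone Alternatives

In this section we show that Lemma 4 is sharp, including its constant. The notation $\asymp$ means that the ratio of the two sides lies between positive constants depending only on $\alpha$ and $\beta$.

**Theorem 1.** *Put $\xi^2=z^{-1}(\varepsilon^3d/54)^{1/2}$. As $\varepsilon\to0$, uniformly in $d\ge1$,*
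$$\{1-o(1)\}\max\{\xi^2,\ 1+\xi^2/4\}\ \le\ \Lambda(d,\varepsilon)\ \le\ \{1+o(1)\}(1+\xi)^2.\tag{10}$$
*In particular, as $\varepsilon\to0$, $\Lambda(d,\varepsilon)\to1$ if and only if $\varepsilon^3d\to0$, and $\Lambda(d,\varepsilon)\sim\xi^2$ if $\varepsilon^3d\to\infty$. For all $d\ge1$ and $\varepsilon>0$,*
$$\Lambda(d,\varepsilon)\asymp1+\min(\varepsilon,1)^{3/2}\sqrt d.\tag{11}$$

PROOF. It suffices to prove (10) along arbitrary sequences with $\varepsilon\to0$, and we may pass to subsequences.

*Upper bound.* Take any sequence of cones, alternatives and admissible pairs $J_1,J_2$. By (4) we can use $h=\varepsilon/4$. If $\delta$ is bounded, apply Lemma 5 and (6). If $\delta\to\infty$, Lemma 4 gives
$$4\Delta^2/(z\sigma)\le\{1+o(1)\}\,4z^{-1}(\varepsilon^3d/864)^{1/2}=\{1+o(1)\}\,\xi^2.$$
Also $hd^{1/4}=O(\varepsilon^{1/4}\xi)=o(\xi)$. Lemma 6(a) and (6) give the bound.

*The extremal cone.* Since $\Lambda\ge1$, we may assume that $\varepsilon^3d$ is bounded away from zero. Write points of $\mathbb R^d$ as
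$$v=(v_0,v_*,v_1,v_2)\in\mathbb R\times\mathbb R\times\mathbb R^{k_1}\times\mathbb R^{k_2},\qquad k_1+k_2=d-2,\quad|k_1-k_2|\le1,$$
and let $e_0,e_*$ be the first two coordinate vectors. Fix $\eta\in(0,1)$ and set
$$a^2=\frac{(1-\eta)\varepsilon}{12},\qquad\kappa^2=\frac{(1-\eta)\varepsilon}{3},\qquad a_1=a\Big(1-a^2-\kappa^2-\frac{\eta\varepsilon}4\Big),\qquad a_2=a_1\sqrt{1+\varepsilon}.$$
For $j=1,2$ let
$$K_j=\Big\{v:\ \frac{|v_1|}{a_j}+\frac{|v_2|}{a}\le v_0,\quad\frac{\kappa|v_2|}{a}\le v_*\Big\}.$$
This closed convex cone has nonempty interior. It is generated by $e_*$ and the vectors
$$f_j(\omega)=e_0+a_j\omega,\qquad f'(\omega')=e_0+\kappa e_*+a\omega',$$
where $\omega$ and $\omega'$ range over the unit vectors of the $v_1$ and $v_2$ blocks, respectively.

Take $\mathfrak C=K_1$, $\theta=e_*$ and $J_1=I$. Let $J_2$ be $1+\varepsilon$ times the identity on the $v_1$ block, and the identity elsewhere. The standardized problems are then $(K_1,e_*)$ and $(K_2,e_*)$.

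*The two projections.* Write $Z=(Z_0,Z_*,Z_1,Z_2)$, $R_j=|Z_j|$ and $m=a\sqrt{d/2}$. Let $\mathcal A$ be the event that $|Z_0|$, $|Z_*|$ and both $|R_j-\sqrt{d/2}|$ are at most $d^{1/12}$. Then $\mathbb P(\mathcal A^c)\le C\exp(-d^{1/6}/C)$. Since $d^{1/12}=o(\varepsilon\sqrt d)$, on $\mathcal A$ we have
$$aR_j=m\{1+o(\varepsilon)\},\qquad\sqrt\varepsilon\,(|Z_0|+|Z_*|)=o(\varepsilon m).$$
We claim that, eventually, on $\mathcal A$,
$$\Pi_{K_1}Z=A\,f'(Z_2/R_2),\qquad A=\frac{Z_0+\kappa Z_*+aR_2}{1+\kappa^2+a^2},\tag{12}$$
$$\Pi_{K_2}Z=B\,f_2(Z_1/R_1)+(Z_*)_+\,e_*,\qquad B=\frac{Z_0+a_2R_1}{1+a_2^2}.\tag{13}$$
Both $A$ and $B$ equal $m\{1+o(1)\}$, so the proposed points lie in their cones. In each case the residual $r$, that is, $Z$ minus the proposed point, is orthogonal to that point. It remains to check that $r$ has nonpositive inner product with every generator.

For (12), we have $R_2>aA$, so $\langle r,f'(\omega')\rangle\le\langle r,f'(Z_2/R_2)\rangle=0$. Next, $\langle r,e_*\rangle=Z_*-\kappa A<0$, because $\kappa m$ is of order $\varepsilon\sqrt d$. Finally,
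$$\langle r,f_1(\omega)\rangle\le Z_0-A+a_1R_1=m\{a_1/a-1+a^2+\kappa^2+o(\varepsilon)\}=-m\{\eta\varepsilon/4+o(\varepsilon)\}<0.$$

For (13), we have $R_1>a_2B$, so $\langle r,f_2(\omega)\rangle\le0$. Also $\langle r,e_*\rangle=\min(Z_*,0)\le0$. Since $2a^2+\kappa^2=(1-\eta)\varepsilon/2$,
$$\langle r,f'(\omega')\rangle\le Z_0-B+aR_2=m\{1-a_2/a+a^2+o(\varepsilon)\}=-m\{\eta\varepsilon/4+o(\varepsilon)\}<0.$$
This proves the claim.

*Lower bound.* The $v_*$ coordinate is nonnegative on $K_1$, so (12) gives $g_1(0)\ge\{1-o(1)\}\kappa m$. In particular $\delta\ge g_1(0)^2\to\infty$. By (13),
$$g_2(0)\le\mathbb E(Z_*)_++\{d\,\mathbb P(\mathcal A^c)\}^{1/2}=O(1).$$
Every $v\in K_1$ with $|v|\le1$ has $|v_1|+|v_2|\le a$. Hence
$$|\Pi_{K_1}Z|=\sup_{v\in K_1,\,|v|\le1}\langle v,Z\rangle\le|Z_0|+|Z_*|+a\max(R_1,R_2),$$
and $\sigma\le2\sqrt\delta\le2m+O(1)$. Lemma 6(b) therefore applies with
$$\zeta^2\ge\{1-o(1)\}\,2\kappa^2m/z=\{1-o(1)\}(1-\eta)^{3/2}\xi^2.$$
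Use (6) and let $\eta\downarrow0$ to complete the proof of (10).

Finally, (10) gives (11) for $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $\alpha$ and $\beta$. For $\varepsilon>\varepsilon_0$, Lemma 1 gives the upper bound, and monotonicity of $\Lambda$ in $\varepsilon$ gives the lower bound. ∎

**Remark 1.** If $\varepsilon\to0$ and $\varepsilon^3d\to\infty$, the example has $\tau_1/\tau_2\to0$. Take $t=\sqrt{\tau_1\tau_2}$. Convexity gives $\Gamma_1(t)/\sigma_1\to\infty$ and $\Gamma_2(t)/\sigma_2\to0$. By Lemma 2, at the same alternative $te_*$ the power tends to $1$ under $J_1$ and to $\alpha$ under the larger matrix $J_2$.

**Remark 2.** In the example, $\delta$ is of order $\varepsilon d$ and $\kappa$ is of order $\sqrt\varepsilon$. A relative change $\varepsilon$ in the information moves the projection from one family of generators to the other, and so turns it through an angle of order $\sqrt\varepsilon$. This is the source of the exponent $3/2$.

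## 5. The Worst-Case Loss Under Order Restricted Alternatives

A cone in $\mathbb R^d$ is *simplicial* if it has $d$ linearly independent generators. The orthant is simplicial. So are the simple order and simple tree order cones for $d+1$ treatments, after the common mean is removed. In this section we show that such cones also suffer an unbounded loss, but with a different exponent.

**Theorem 2.** *There are $c,C>0$, depending only on $\alpha$ and $\beta$, such that as $\varepsilon\to0$, uniformly in $d$ and in simplicial $\mathfrak C\subset\mathbb R^d$,*
$$\{1-o(1)\}(1+c\,\varepsilon^2\sqrt d)\le\Lambda(\mathfrak C,\varepsilon)\le\{1+o(1)\}(1+C\varepsilon d^{1/4})^2.$$
*For every simplicial $\mathfrak C\subset\mathbb R^d$ and every $\varepsilon>0$, $\ \Lambda(\mathfrak C,\varepsilon)\asymp1+\min(\varepsilon,1)^2\sqrt d$.*

PROOF. *Upper bound.* Take $h=\varepsilon/4$. By Lemmas 5 and 6(a), it suffices to show that $\Delta\le Ch(\delta d)^{1/4}$ when $\delta\to\infty$.

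Almost everywhere, $\nabla\Pi$ is the orthogonal projection $F_S$ onto the span of some subset $S$ of the generators of $K$. Put $\ell(k)=k\log(ed/k)$, with $\ell(0)=0$. Then $\ell(k)\ge k$, and there are at most $e^{\ell(k)}$ subsets of size $k$. Define
$$W=\max_S\Big(h^{-1}|F_S(L-I)Z|-3\sqrt{\ell(|S|)}\Big)_+.$$
The variable $h^{-1}|F_S(L-I)Z|$ is a 1-Lipschitz function of $Z$ with mean at most $\sqrt{|S|}$. Gaussian concentration gives
$$\mathbb P(W>y)\le\sum_{k=1}^de^{\ell(k)}\exp\Big\{-\tfrac12\big(2\sqrt{\ell(k)}+y\big)^2\Big\}\le e^{-y^2/2},$$
so $\mathbb EW\le2$.

Let $y_s=tu+Z+s(L-I)Z$. Each $y_s$ has a density, so by Fubini's theorem, almost surely,
$$q-p=\int_0^1\nabla\Pi(y_s)(L-I)Z\,ds.$$
Lemma 3(a) and (c), applied to $I+s(L-I)$, show that $k_s=\mathbb E\operatorname{tr}\nabla\Pi(y_s)\le2\delta$ eventually, uniformly in $s\in[0,1]$ and $t\le\tau_1$. The function $\sqrt\ell$ is concave on $[0,d]$, and $\ell(k)\le2\sqrt{kd/e}$ there. Jensen's inequality yields
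$$\mathbb E|q-p|\le h\int_0^1\big\{2+3\sqrt{\ell(k_s)}\big\}\,ds\le Ch(\delta d)^{1/4},$$
as required.

*Lower bound.* The quantity $\Lambda(\mathfrak C,\varepsilon)$ is invariant under invertible linear maps, so take $\mathfrak C=\mathbb R_+^d$ and $\theta=e_1$. We may assume that $\varepsilon^2\sqrt d$ is bounded away from zero. Put
$$w=\frac{(0,1,\dots,1)^T}{\sqrt{d-1}},\qquad\lambda=\frac\varepsilon5,\qquad U=I+\lambda(e_1w^T+we_1^T).$$
The eigenvalues of $U$ lie in $[1-\lambda,1+\lambda]$. For small $\varepsilon$, the matrices $J_1=U^2/(1+\lambda)^2$ and $J_2=I$ therefore satisfy $J_1\preceq J_2\preceq(1+\varepsilon)J_1$.

Here $K_2=\mathbb R^d_+$, so $\delta_2=d/2$ and $g_2(0)=(2\pi)^{-1/2}$. Write $\Pi_{K_1}Z=Uv$ with $v\in\mathbb R_+^d$. By Lemma 3(c), $\|v-Z_+\|_2=o(\sqrt d)$, where $Z_+$ is the coordinatewise positive part. Since
$$\langle Ue_1,Uv\rangle=(1+\lambda^2)\langle e_1,v\rangle+2\lambda\langle w,v\rangle\ge2\lambda\langle w,v\rangle,$$
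we obtain $g_1(0)\ge\{2-o(1)\}\lambda\sqrt{d/(2\pi)}$. As $\sigma\le2\sqrt d$, Lemma 6(b) applies with $\zeta^2\ge\{1-o(1)\}\,4\varepsilon^2\sqrt d/(25\pi z)$. This gives the lower bound.

The last assertion follows as in Theorem 1. ∎

## 6. Enlarging the Basis for Correlated Data

In this section we show that the pairs $(J_1,J_2)$ above are, up to closure, those produced by the QIF.

For one subject, let $\mathbf e$ be the vector of standardized residuals. Let $\mathbf D$ be the derivative of the mean with respect to the regression parameter $\gamma$, standardized by the same marginal standard deviations. A list $\mathcal M=(M_1,\dots,M_s)$ of symmetric basis matrices gives the extended score $(\mathbf D^TM_l\mathbf e)_{l\le s}$. We use the following assumption.

**A1.** Given the covariates, $\mathbf e$ has mean zero and covariance $\mathbf R$, whose eigenvalues lie in $[1-\rho,1+\rho]$. Each list considered contains $I$. Its extended score has a finite nonsingular covariance $\Sigma$, and $G=(\mathbb E\,\mathbf D^TM_l\mathbf D)_{l\le s}$ is finite with full column rank.

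The QIF information is $\mathcal J_{\mathcal M}=G^T\Sigma^{-1}G$. If the null hypothesis is $\mathbf P^T\gamma=0$, with $\mathbf P$ of full column rank $d$, the matrix in (1) is $J_{\mathcal M}=(\mathbf P^T\mathcal J_{\mathcal M}^{-1}\mathbf P)^{-1}$.

**Theorem 3.** *Fix $\rho\in(0,1)$ and a cone $\mathfrak C\subset\mathbb R^d$ as in (1), and put $\varepsilon=\rho^2/(1-\rho^2)$.*

(a) *Under A1, if $\mathcal M\subset\mathcal M'$, then $n(J_{\mathcal M'})/n(J_{\mathcal M})\le\Lambda(\mathfrak C,\varepsilon)$ for every $\theta\in\mathfrak C\setminus\{0\}$.*

(b) *Let $\mathcal M=(I)$ and $\mathcal M'=(I,M_2)$, where $M_2=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ is the exchangeable basis matrix. Consider Gaussian linear models with two measurements per subject, unit variances and correlation $\rho$. The supremum of the ratio in (a) over these models and over $\theta$ equals $\Lambda(\mathfrak C,\varepsilon)$. It is approached by models in which $J_{\mathcal M'}$ is the Fisher information.*

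PROOF. (a) This is a Kantorovich-type argument. For a vector $y$,
$$y^T\mathcal J_{\mathcal M}\,y=\max_\psi\ \mathbb E\big(2\psi^T\mathbf Dy-\psi^T\mathbf R\psi\big),$$
where $\psi$ ranges over $\sum_lM_l\mathbf Dc_l$ with constant vectors $c_l$. The maximum increases with the list. Choosing $\psi=\mathbf Dy$ gives a lower bound, and leaving $\psi$ unrestricted gives an upper bound:
$$\mathbb E\,\mathbf D^T(2I-\mathbf R)\mathbf D\preceq\mathcal J_{\mathcal M}\preceq\mathcal J_{\mathcal M'}\preceq\mathbb E\,\mathbf D^T\mathbf R^{-1}\mathbf D.$$
A1 implies $(1-\rho^2)\mathbf R^{-1}\preceq2I-\mathbf R$. Hence $\mathcal J_{\mathcal M}\preceq\mathcal J_{\mathcal M'}\preceq(1+\varepsilon)\mathcal J_{\mathcal M}$, and the same ordering holds for $J_{\mathcal M}$ and $J_{\mathcal M'}$.

(b) By Lemma 5, $n(J)$ is continuous in $J$ for fixed $d$. It therefore suffices to realize every pair with $J_1\prec J_2\preceq(1+\varepsilon)J_1$. Write $J_1=O^TO$ and $J_2=O^T\operatorname{diag}(\lambda_k)O$, with $O$ invertible and $1<\lambda_k\le1+\varepsilon$.

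Take $\gamma\in\mathbb R^d$ and the null hypothesis $\gamma=0$. Let the two covariate vectors of a subject be $(X_+\pm X_-)/\sqrt2$. Here $X_+$ and $X_-$ are independent centered Gaussian vectors, independent of the errors, with covariances
$$\Omega_\pm=O^T\operatorname{diag}(\omega_k^\pm)O,\qquad\omega_k^\pm>0.$$
Let $e_\pm$ be the sum and the difference of the two errors, divided by $\sqrt2$. They are independent, with variances $1\pm\rho$.

The scores for $I$ and $M_2$ are $X_+e_++X_-e_-$ and $X_+e_+-X_-e_-$. Their joint covariance is nonsingular, so A1 holds, and
$$J_{\mathcal M}=(\Omega_++\Omega_-)\{(1+\rho)\Omega_++(1-\rho)\Omega_-\}^{-1}(\Omega_++\Omega_-),\qquad J_{\mathcal M'}=\frac{\Omega_+}{1+\rho}+\frac{\Omega_-}{1-\rho}.$$
The second matrix is the Fisher information. Both matrices have the form $O^T\operatorname{diag}(\cdot)O$, and the ratio of their $k$th diagonal factors is
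$$1+\varepsilon\,\frac{4\omega_k^+\omega_k^-}{(\omega_k^++\omega_k^-)^2}.$$
Choose $\omega_k^+/\omega_k^-$ to make this equal to $\lambda_k$. Then rescale each pair $(\omega_k^+,\omega_k^-)$ so that $J_{\mathcal M}=J_1$. It follows that $J_{\mathcal M'}=J_2$. ∎

**Remark 3.** In the models of part (b), the limit (1) can be checked directly. Take $N$ subjects, a closed ball about $0$ as the parameter space, and $\gamma_N=\theta/\sqrt N$. The mean extended score is $\bar g_N(\gamma)=\bar g_N(\gamma_N)-G_N(\gamma-\gamma_N)$, where $G_N\to G$ in probability and $\sqrt N\bar g_N(\gamma_N)\rightsquigarrow N(0,\Sigma)$. The empirical second moment matrix of the scores is $O_P(1)$ uniformly on the ball, and it tends to $\Sigma$ on shrinking neighborhoods of $0$. So the constrained minimizer of the QIF is $O_P(N^{-1/2})$. On that scale the QIF converges in law, locally uniformly, to the quadratic form in (1) plus a term free of $v$.

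## 7. Discussion

At a fixed information matrix, using the cone improves the power at every alternative in it. No such statement holds for improvements of the information matrix. By Theorems 1 and 3, modeling a within-subject correlation $\rho$ can multiply the required sample size by a factor asymptotic to $\rho^3\sqrt{d/54}/z$, as $\rho\to0$ with $\rho^6d\to\infty$, and asymptotically by no more. For the simple order, the worst factor has order $1+\rho^4\sqrt d$. As $\rho\to0$, the worst-case loss vanishes exactly when $\rho^6d\to0$ for general cones, and exactly when $\rho^8d\to0$ for simplicial ones.

These are worst-case statements over designs and alternatives, and they do not describe a typical study. In particular, Theorem 2 allows arbitrary information matrices and does not give the rate for a one-way layout with independent groups. We have not found the exact constant for simplicial cones, for fixed $\varepsilon$, or when $\varepsilon^3d$ has a finite positive limit. We have also not treated the case in which $d$ grows jointly with the number of subjects.
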